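# A CONSERVATION LAW AND A SPEED LIMIT FOR VALUE TARGET LOWER BOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which ways of combining $n$ bootstrapped returns into a value target keep on-policy linear TD learning convergent. Among rules that are monotone in the returns and commute with shifting and rescaling them, convergence at every discount is equivalent to a discrete conservation law. Some nonlinear rules obey this law, but no nontrivial form of value target lower bounding does. At a fixed discount $\gamma$, we determine up to absolute constants how much speed a convergent lower bounding rule can gain. For short lookaheads, the best possible speedup over one-step TD is $1+(1+o(1))\sqrt{8(1-\gamma)}$, against $n$ for the usual maximum of returns. A constant gain requires a lookahead of order $1/(1-\gamma)$. A damped bound that uses only the $n$th return attains the optimal order in every regime.

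## 1 INTRODUCTION

Temporal difference (TD) learning regresses a value function onto targets built from its own predictions. A one-step target moves reward information back by one state per sweep. An $n$-step return moves it by $n$ states, but is pulled down by every poor action in the replayed trajectory.

Zhao & Xu (2022) avoid this drawback by using longer returns only as lower bounds on the one-step target. They prove that tabular value iteration still reaches the optimal value, provided the bound never exceeds the best expected bootstrapped return. Their experiments use function approximation, which that proof does not cover.

With function approximation, the basic guarantee is that on-policy TD with linear features converges at every discount (Tsitsiklis & Van Roy, 1997). This suggests a question: *how much of the speed of lower bounding can be kept without losing that guarantee?* The maximum of the returns is only one candidate. We could damp it, drop some returns, or require several returns to agree before raising the target.

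---

**Algorithm 1** On-policy linear TD with a target rule

---

**Input:** rule $Y$, features $\phi$, step sizes $\alpha_k$, initial weights $\theta_0$

**for** $k=0,1,2,\dots$ **do**

1. Draw a fresh trajectory $s_0,r_1,s_1,\dots,r_n,s_n$, with $s_0$ from the stationary distribution.
2. With $v=\theta_k^\top\phi$, set $G_i^v\leftarrow r_1+\dots+\gamma^{i-1}r_i+\gamma^iv(s_i)$ for $i=1,\dots,n$.
3. Set $\theta_{k+1}\leftarrow\theta_k+\alpha_k\,[Y(G_1^v,\dots,G_n^v)-v(s_0)]\,\phi(s_0)$.

**end for**

---

We treat all these candidates at once (Algorithm 1). We first characterize the rules that converge at every discount, and then find the highest speed that a lower bounding rule can safely reach at a given discount.

## 2 THEORETICAL RESULTS FOR THE LINEAR CASE

### 2.1 BACKGROUND

An *instance* consists of a finite irreducible Markov chain with stationary distribution $\mu$, rewards $r_t=r(s_{t-1},s_t)$, and linearly independent features $\phi$. It can be viewed as an MDP with one action. Step sizes are deterministic and satisfy

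$$\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty,\qquad 0<\alpha_k\max_s|\phi(s)|^2<1.$$

Throughout, $\gamma\in(0,1)$ and $\epsilon:=1-\gamma$.

**Definition 2.1.** A *target rule* of lookahead $n$ is a function $Y:\mathbb R^n\to\mathbb R$ that is nondecreasing in each coordinate and satisfies

$$Y(\lambda g+\beta\mathbf 1)=\lambda Y(g)+\beta\qquad(\lambda>0,\ \beta\in\mathbb R).\tag{1}$$

It is a *lower bounding rule* if $Y(g)\ge g_1$ for all $g$. The *speed* of a target rule is $c(Y):=Y(1,2,\dots,n)$.

Target rules include weighted averages, maxima, minima, medians, expectiles, and all their compositions. Every target rule satisfies $\min_i g_i\le Y(g)\le\max_i g_i$ and $|Y(g)-Y(g')|\le\|g-g'\|_\infty$. Its Bellman operator is

$$\mathcal B_Y(v)(s):=\mathbb E[Y(G_1^v,\dots,G_n^v)\mid s_0=s].$$

The next proposition explains the definition. Lower bounding rules are exactly those that need no off-policy correction in deterministic tasks. The speed is the speedup on the chain example of Zhao & Xu (2022, Section 4.3).

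**Proposition 2.2.** *Let $Y$ be a target rule.*

*(a) $Y$ is a lower bounding rule if and only if $Y(G_1^{v^*},\dots,G_n^{v^*})=q^*(s_0,a_0)$ along every action sequence of every deterministic MDP. Here $v^*$ and $q^*$ are the optimal values.*

*(b) Consider a chain $s_0\to\dots\to s_N$ that pays 1 on entering the terminal state $s_N$ and 0 elsewhere. Run $v_{k+1}=\mathcal B_Y(v_k)$ from $v_0=0$, and fix $\delta\in(0,1)$. As $N\to\infty$, the ratio $v_k(s_0)/v^*(s_0)$ tends to 0 if $k\le(1-\delta)N/c(Y)$, and to 1 if $k\ge(1+\delta)N/c(Y)$.*

### 2.2 CONVERGENCE AT EVERY DISCOUNT

**Definition 2.3.** A rule is *safe at $\gamma$* if, on every instance, Algorithm 1 converges almost surely to a deterministic limit that does not depend on $\theta_0$ or the step sizes. A rule is *conservative* if every sequence $z$ of any period $L$ satisfies

$$\sum_{t=0}^{L-1}Y(z_{t+1},\dots,z_{t+n})=\sum_{t=0}^{L-1}z_t.\tag{2}$$

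A conservative rule may move value along a trajectory, but cannot change its total.

**Theorem 2.4.** *For a target rule $Y$, the following are equivalent.*

*(i) $Y$ is safe at every $\gamma\in(0,1)$.*

*(ii) $Y$ is conservative.*

*(iii) $Y(g)=g_1+F(g_2,\dots,g_n)-F(g_1,\dots,g_{n-1})$ for some function $F$.*

*(iv) On every instance and at every $\gamma$, $\mathcal B_Y$ is a $\gamma$-contraction in $L^2(\mu)$.*

*If these conditions fail, there is a deterministic cycle with zero rewards and one positive feature on which, for all $\gamma$ close enough to 1 and a suitable $\theta_0$, $|\theta_k|\to\infty$ almost surely.*

**Corollary 2.5.** *The only lower bounding rule that is safe at every discount is the one-step target $Y(g)=g_1$.*

Three comments concern the scope of these results, whose proofs are in Appendix A.1.

First, the divergence is not caused by lucky samples or an unrepresentable value. The task is deterministic and its value is zero. A lower bounding rule there meets the hypothesis of the tabular theorem of Zhao & Xu.

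Second, freezing the targets does not help. Fitted value iteration, which solves each regression exactly, diverges on the same cycle. For conservative rules it converges, by (iv).

Third, the obstruction extends to rules with a temperature, a margin or a clipped correction. Let $Y$ be any continuous, non-conservative function with $Y(0)=0$ that commutes with adding constants. The same construction gives an expected update that points away from the true weight 0, at $\theta=1$ or at $\theta=-1$. The mean dynamics started there never approach 0.

### 2.3 THE SPEED LIMIT AT A FIXED DISCOUNT

At a fixed discount, a small violation of (2) can be tolerated. Let $c^*(n,\gamma)$ be the supremum of $c(Y)$ over all lower bounding rules of lookahead $n$ that are safe at $\gamma$.

**Theorem 2.6.** *For $n\ge2$ and $\gamma\in[1/2,1)$, let*

$$\Lambda:=\min\left\{n-1,\ \gamma^{-2n}\max(\sqrt\epsilon,\,n\epsilon)\right\}.$$

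*Then $\Lambda/2\le c^*(n,\gamma)-1\le52\Lambda$. Moreover, as $n\sqrt\epsilon\to0$,*

$$c^*(n,\gamma)=1+(1+o(1))\sqrt{8\epsilon}.$$

Write $H=1/\epsilon$ for the effective horizon, and let $H$ be large. Lookaheads much shorter than $\sqrt H$ are asymptotically no better than lookahead 2. For any $n=o(H)$, the speedup factor tends to 1. Keeping a fixed fraction of the full gain $n-1$ requires $n\ge\frac H2\ln H-O(H)$.

Any two of the three desirable properties are easy to obtain:

| Rule | Needs no off-policy correction | Safe at every $\gamma$ | Speed |
|---|---|---|---|
| $g_1$ | yes | yes | $1$ |
| $g_n$ | no | yes | $n$ |
| $\max_i g_i$ | yes | no | $n$ |

Theorem 2.6 measures how close a target rule can come to all three.

## 3 EXAMPLE TARGET RULES

### 3.1 Conservative rules

Weighted averages of returns are conservative. So is the nonlinear rule

$$Y(g)=\tfrac12\min(g_1,g_2)+\tfrac12\max(g_2,g_3),$$

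because each adjacent pair in (2) contributes its minimum once and its maximum once. More generally, one can average, over $j=1,\dots,m$, the $j$th smallest of $g_j,\dots,g_{j+m-1}$.

For a rule that is symmetric in its arguments, (2) with $L=n$ forces the arithmetic mean. Thus even the median of three returns can diverge, although it favors neither high nor low values.

### 3.2 A damped lower bound

For $n\ge2$ and $\eta\in[0,1]$, let

$$Y_\eta(g):=(1-\eta)g_1+\eta\max(g_1,g_n).\tag{3}$$

This is a lower bounding rule of speed $1+\eta(n-1)$, and it needs only two value evaluations. It supplies both lower bounds in Theorem 2.6.

**Proposition 3.1.** *$Y_\eta$ is safe at $\gamma$ if*

$$\eta\gamma^{2n-1}<2\epsilon\qquad\text{or}\qquad\eta(n-1)\gamma^{2n-1}<\sqrt{8\gamma\epsilon(1-\eta)}.$$

### 3.3 The undamped lower bound

The rule $\max(g_1,g_n)$ is the "lb-b-$n$step-only" variant of Zhao & Xu. Its threshold can be located more precisely.

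**Proposition 3.2.** *Let $n\ge2$ and $b=\gamma^n$. The rule $\max(g_1,g_n)$ is safe if $b^2<4\epsilon(\gamma-\sqrt2\,b)$. It is unsafe if $b>8/9$ or $b^2>4(1-\gamma\cos(\pi/n))$. As $\gamma\to1$, it therefore changes from unsafe to safe at*

$$n=\tfrac H2\left(\ln\tfrac H4+o(1)\right).$$

At $\gamma=0.99$, these conditions show that every $n$ from 2 to 159 is unsafe and every $n\ge175$ is safe.

## 4 AN ILLUSTRATIVE EXAMPLE

Take two states that alternate, with zero rewards and features $1$ and $\gamma/2$. Use the maximum of all $n\ge2$ returns, which is the "lb-b-$n$step" variant.

For $\theta>0$, both states bootstrap from the first state, with targets $\gamma^2\theta$ and $\gamma\theta$. The high value is used twice and the low value is never used. One exact regression multiplies $\theta$ by $6\gamma^2/(4+\gamma^2)$. This exceeds 1 when $\gamma>2/\sqrt5$, and is about 1.18 at $\gamma=0.99$.

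By (1), every lower bounding rule of lookahead 2 has the form (3). With features $1$ and $(1-\eta/2)\gamma$, the drift in Lemma A.2 is at least $\gamma^2(1+\eta^2/4)-1$. Safety thus requires $\eta\le2\sqrt{1-\gamma^2}/\gamma$. Zhao & Xu use $n=2$ and $\gamma=0.98$ for their Fetch tasks. For those values, this bound and Proposition 3.1 give $1.34\le c^*\le1.41$.

## 5 RELATED WORKS

The maximum of multi-step returns is also used in greedy-step learning (Wang et al., 2021) and generalizable episodic memory (Hu et al., 2021). Their convergence results, like those of Zhao & Xu, are tabular. Optimality tightening (He et al., 2017) and long-horizon Q-learning (Abraham et al., 2026) impose similar bounds through penalties, and the latter work bounds the false penalties caused by random transitions. The instability studied here occurs without random transitions.

Tsitsiklis & Van Roy (1997) prove convergence of on-policy linear TD($\lambda$), and their argument covers fixed averages of returns. Daley et al. (2024) study which linear combinations of returns behave well in the tabular case. Theorem 2.4 extends the on-policy guarantee to nonlinear rules and proves the converse. Tsitsiklis & Van Roy (1999) show, for optimal stopping, that a maximum with a quantity independent of $v$ preserves contraction. That argument covers lower bounding by the episodic return, which is unaffected by our negative results.

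The closest negative result is Yu's two-state counterexample for state-dependent $\lambda$, reported by Ghiassian et al. (2017). Section 4 has the same bootstrapping pattern, with the maximum selecting it. Our theorems cover every target rule and come with matching positive results. Retrace (Munos et al., 2016) and the gated targets of Xu et al. (2026) inspect the logged actions, so they fall outside Definition 2.1.

We borrow several tools. The link between conservation, monotonicity and nonexpansiveness is classical (Crandall & Tartar, 1980). The equivalence of (ii) and (iii) is the flux criterion for cellular automata (Hattori & Takesue, 1991). Splitting the TD drift into a squared norm and a Dirichlet form follows Ollivier (2018) and Liu & Olshevsky (2021). Exponential barriers are standard in the study of spreading speeds (Weinberger, 1982).

## 6 CONCLUSIONS

A target rule keeps the on-policy guarantee of linear TD at every discount exactly when it conserves value. Lower bounding gains its speed by breaking this law, and discounting tolerates only the gain given by Theorem 2.6. These are worst-case statements. They do not contradict the reported empirical gains, and safety does not rule out bias in stochastic tasks.

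### 6.1 FUTURE WORK

We have found the sharp constant in Theorem 2.6 only for $n=o(\sqrt H)$. It would also be useful to treat rules that look backward along the trajectory, since an upper bound at one state could offset a lower bound at another.

# A APPENDIX

## A.1 PROOFS

We start with one test for convergence and one for divergence. Write $v_\theta=\theta^\top\phi$, and let

$$h(\theta):=\mathbb E_\mu\big[\phi\,(\mathcal B_Yv_\theta-v_\theta)\big]$$

be the expected update.

### A.1.1 Two tests

**Lemma A.1.** *Suppose that on each instance there is $\omega<1$ such that, for all $v,v'$,*

$$\langle v-v',\mathcal B_Yv-\mathcal B_Yv'\rangle_\mu\le\omega\|v-v'\|_\mu^2.$$

*Then $Y$ is safe at $\gamma$.*

*Proof.* Since the features are independent, there is $m>0$ with

$$\langle\theta-\theta',h(\theta)-h(\theta')\rangle\le-m|\theta-\theta'|^2.$$

As $h$ is Lipschitz, $\theta\mapsto\theta+\alpha h(\theta)$ is a contraction for small $\alpha>0$. Hence $h$ has a unique zero $\theta^\circ$.

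The $k$th update has length $O(\alpha_k(1+|\theta_k-\theta^\circ|))$. So $D_k=|\theta_k-\theta^\circ|^2$ satisfies, for a constant $C$,

$$\mathbb E[D_{k+1}\mid\text{past}]\le(1+C\alpha_k^2)D_k+C\alpha_k^2-2m\alpha_kD_k.$$

By Robbins & Siegmund (1971), a nonnegative adapted sequence satisfying this inequality with $\sum\alpha_k^2<\infty$ almost surely converges and has $\sum\alpha_kD_k<\infty$. Since $\sum\alpha_k=\infty$, the limit is 0. $\square$

For a nonnegative sequence $x$ of period $L$, define the *drift*

$$\kappa_\gamma(x):=\sum_{t=0}^{L-1}x_t\left[Y(\gamma x_{t+1},\dots,\gamma^nx_{t+n})-x_t\right].\tag{4}$$

**Lemma A.2.** *Suppose $\kappa_\gamma(x)>0$. On the cycle $t\to t+1\pmod L$ with zero rewards and feature $x$, we have $\theta_k\to\infty$ almost surely from every $\theta_0>0$. In particular, $Y$ is unsafe at $\gamma$.*

*Proof.* While $\theta_k>0$, (1) gives $\theta_{k+1}=\theta_k(1+\alpha_k\xi_k)$, where $\xi_k$ is an independent, uniformly chosen term of (4). Since $\xi_k\ge-\max_tx_t^2$, the iterates stay positive. Therefore

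$$\ln\theta_k=\frac{\kappa_\gamma(x)}L\sum_{j<k}\alpha_j+\sum_{j<k}\alpha_j(\xi_j-\mathbb E\xi_j)+O(1).$$

The first term tends to infinity. The second is an $L^2$-bounded martingale, so it converges. $\square$

On this cycle, an exact regression multiplies any $\theta>0$ by $1+\kappa_\gamma(x)/\sum_tx_t^2>1$. This proves the divergence claim for fitted value iteration.

### A.1.2 Proposition 2.2

*Proof of (a).* In a deterministic MDP, $G_1^{v^*}=q^*(s_0,a_0)$ and

$$G_{i+1}^{v^*}-G_i^{v^*}=\gamma^i\big(q^*(s_i,a_i)-v^*(s_i)\big)\le0.$$

Every nonincreasing vector $g$ with $g_1=0$ arises in this way: use one state, with actions of rewards $0$ and $(g_{i+1}-g_i)/\gamma^i$. By (1), the stated property is therefore equivalent to $Y(g)=g_1$ for all nonincreasing $g$.

If this holds, then any $g$ with smallest entry $m$ has $Y(g)\ge Y(g_1,m,\dots,m)=g_1$. Conversely, a lower bounding rule satisfies $g_1\le Y(g)\le\max_ig_i$, and the two ends agree when $g$ is nonincreasing. $\square$

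*Proof of (b).* Put $z_t^k=v_k(s_t)/v^*(s_t)$ for $t<N$, and $z_t^k=1$ for $t\ge N$. By (1),

$$z_t^{k+1}=Y(z_{t+1}^k,\dots,z_{t+n}^k),\qquad 0\le z_t^k\le1.$$

For $\lambda>0$, define the positive numbers

$$\rho_+=Y(e^\lambda,\dots,e^{n\lambda}),\qquad\rho_-=-Y(-e^{-\lambda},\dots,-e^{-n\lambda}).$$

The bounds

$$1-\rho_-^k\,e^{\lambda(N-t)}\le z_t^k\le\rho_+^k\,e^{-\lambda(N-t)}$$

hold at $k=0$, and then for all $k$ by monotonicity and (1). Since $Y$ is Lipschitz, $\rho_\pm=1\pm c(Y)\lambda+O(\lambda^2)$. Take $t=0$, fix $\lambda$ small enough in terms of $\delta$ and $n$, and let $N\to\infty$. $\square$

### A.1.3 Theorem 2.4 and Corollary 2.5

*Proof of the theorem.* **(ii) ⇔ (iii).** If (iii) holds, the $F$ terms in (2) cancel. Conversely, assume (ii) and define

$$F(u_1,\dots,u_{n-1})=\sum_{j=1}^{n-1}Y(0,\dots,0,u_1,\dots,u_j),\qquad R=\sum_{j=2}^nY(g_j,\dots,g_n,0,\dots,0).$$

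Apply (2) to the periodic sequences formed by $(g_1,\dots,g_n)$ and by $(g_2,\dots,g_n)$, each followed by $n$ zeros. This gives

$$F(g_1,\dots,g_{n-1})+Y(g)+R=\sum_{i=1}^ng_i,\qquad F(g_2,\dots,g_n)+R=\sum_{i=2}^ng_i.$$

Subtracting yields (iii).

**(ii) ⇒ (iv).** Fix $L>n$, and take indices modulo $L$. We claim that for any $z,z'\in\mathbb R^L$ there is a doubly stochastic matrix $K$, supported on the entries $(t,t+i)$ with $1\le i\le n$, such that

$$Y(z_{t+1},\dots,z_{t+n})-Y(z'_{t+1},\dots,z'_{t+n})=\sum_{i=1}^nK_{t,t+i}\,(z_{t+i}-z'_{t+i}).\tag{5}$$

To see this, let $Y^\delta(g)=\mathbb E\,Y(g+\delta\zeta)$, where $\zeta$ has independent standard Gaussian entries. This function is smooth and monotone, and commutes with adding constants. It also satisfies (2) for this $L$, by averaging (2) over Gaussian perturbations of $z$.

Consider the map $z\mapsto(Y^\delta(z_{t+1},\dots,z_{t+n}))_t$. Its Jacobian has the required support and is nonnegative by monotonicity. Its rows sum to 1 by the shift property, and its columns sum to 1 by (2). Averaging the Jacobian along the segment from $z'$ to $z$ proves (5) for $Y^\delta$. These matrices lie in a compact set, so letting $\delta\to0$ along a subsequence proves the claim.

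Now take a stationary trajectory $s_0,\dots,s_L$ and value functions $v,v'$, and put $e=v-v'$. For $1\le u\le L$, let $z_u$ and $z'_u$ be the $u$-step returns from $s_0$ under $v$ and $v'$. Then $z_u-z'_u=\gamma^ue(s_u)$.

For $0\le t\le L-n$, the $i$-step return from $s_t$ under $v$ equals

$$\gamma^{-t}\Big(z_{t+i}-\sum_{j=1}^t\gamma^{j-1}r_j\Big).$$

By (1) and (5), the two targets $y_t,y'_t$ at time $t$ satisfy

$$y_t-y'_t=\sum_{i=1}^nK_{t,t+i}\,\gamma^ie(s_{t+i}).$$

Jensen's inequality in each row, followed by the column sums, gives

$$\sum_{t=0}^{L-n}(y_t-y'_t)^2\le\gamma^2\sum_{u=1}^Le(s_u)^2.$$

Take expectations, divide by $L$, and let $L\to\infty$. We obtain $\mathbb E(y_0-y'_0)^2\le\gamma^2\|e\|_\mu^2$. Conditioning on $s_0$ cannot increase the $L^2$ norm, so (iv) follows.

**(iv) ⇒ (i).** Apply Lemma A.1 with $\omega=\gamma$.

**(i) ⇒ (ii).** Suppose some periodic $z$ violates (2). Let $\Delta_t=Y(z_{t+1},\dots,z_{t+n})-z_t$, and first assume $\sum_t\Delta_t>0$. For $x=C+z$, formula (4) at $\gamma=1$ gives

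$$\kappa_1(x)=C\sum_t\Delta_t+\sum_tz_t\Delta_t.$$

Fix $C$ so large that $x>0$ and $\kappa_1(x)>0$. By continuity, $\kappa_\gamma(x)>0$ for all $\gamma$ near 1, and Lemma A.2 gives divergence.

If $\sum_t\Delta_t<0$, apply this argument to $\tilde Y(g)=-Y(-g)$ and $-z$. With zero rewards, the iterates of $Y$ from $-\theta_0$ are the negatives of those of $\tilde Y$ from $\theta_0$. $\square$

The construction of $x$ used only continuity and the shift property, and $h(1)=\kappa_\gamma(x)/L$. This and its mirror image prove the third comment of Section 2.2.

*Proof of the corollary.* Let $Y$ be a conservative lower bounding rule, and apply (2) to the sequence that repeats $g$. Each term on the left is at least $z_{t+1}$, and the totals agree. Hence every term equals $z_{t+1}$, so $Y(g)=g_1$. This rule is itself conservative. $\square$

### A.1.4 Proposition 3.1

*Proof.* We verify Lemma A.1. For $v\ne v'$, let

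$$x_t=\frac{|(v-v')(s_t)|}{\|v-v'\|_\mu},\qquad\Omega=\frac{\langle v-v',\mathcal B_Yv-\mathcal B_Yv'\rangle_\mu}{\|v-v'\|_\mu^2},$$

where $(s_t)_{t\in\mathbb Z}$ is the stationary chain and $Y=Y_\eta$. Put $d=(\mathbb E(x_1-x_0)^2)^{1/2}$. Then $\mathbb Ex_t^2=1$ and $\mathbb Ex_0x_1=1-d^2/2$.

Two maxima differ by at most the largest difference of their arguments. With $u=(\gamma^{n-1}x_n-x_1)^+$, this gives

$$\Omega\le\mathbb E\big[x_0\big((1-\eta)\gamma x_1+\eta\max(\gamma x_1,\gamma^nx_n)\big)\big]=\gamma-\tfrac\gamma2d^2+\eta\gamma\,\mathbb Ex_0u.\tag{6}$$

Pointwise,

$$x_0u\le\tfrac12(x_0-x_1)^2+x_1u+\tfrac12u^2,$$

$$x_1u+\tfrac12u^2=\tfrac12(\gamma^{2n-2}x_n^2-x_1^2)^+\le\tfrac12\gamma^{2n-2}(x_n^2-x_1^2)^+.$$

By stationarity, Cauchy–Schwarz and the triangle inequality,

$$\mathbb E(x_n^2-x_1^2)^+=\tfrac12\mathbb E|x_n^2-x_1^2|\le\min\{1,(n-1)d\}.$$

Substituting into (6),

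$$\Omega\le\gamma-\tfrac12\gamma(1-\eta)d^2+\tfrac12\eta\gamma^{2n-1}\min\{1,(n-1)d\}.$$

The first entry of the minimum gives $\Omega\le\gamma+\eta\gamma^{2n-1}/2$. For $\eta<1$, using the second entry and maximizing over $d$ gives

$$\Omega\le\gamma+\frac{(\eta(n-1)\gamma^{2n-1})^2}{8\gamma(1-\eta)}.$$

Each hypothesis makes the corresponding bound smaller than 1. $\square$

### A.1.5 Theorem 2.6

*Proof of the lower bounds.* Take any $\eta\ge0$ with $\eta(n-1)<\Lambda/2$. Then $\eta<1/2$. If $n\epsilon\ge\sqrt\epsilon$, we have

$$\eta\gamma^{2n-1}<\frac{n\epsilon}{2\gamma(n-1)}\le2\epsilon.$$

Otherwise,

$$\eta(n-1)\gamma^{2n-1}<\frac{\sqrt\epsilon}{2\gamma}<\sqrt{8\gamma\epsilon(1-\eta)}.$$

In both cases $Y_\eta$ is safe by Proposition 3.1, so $c^*-1\ge\Lambda/2$.

For fixed $\delta\in(0,1)$ and small $\epsilon$, the choice $\eta(n-1)=(1-\delta)\sqrt{8\epsilon}$ meets the second condition of that proposition. This gives the asymptotic lower bound. $\square$

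*Proof of the upper bounds.* Let $Y$ be any lower bounding rule that is safe at $\gamma$, and let $c=c(Y)\le n$. For a periodic $x\ge0$, put

$$\ell_t=Y(\gamma x_{t+1},\dots,\gamma^nx_{t+n})-\gamma x_{t+1}\ge0.$$

Lemma A.2 forces $\kappa_\gamma(x)\le0$. With sums over one period, this reads

$$\sum_tx_t\ell_t\le\epsilon\sum_tx_t^2+\frac\gamma2\sum_t(x_t-x_{t-1})^2.\tag{7}$$

We choose $x$ so that the returns form arithmetic progressions, on which $Y$ is determined by its speed. For an integer $M>n$ and a real $a>0$, take period $2M$ and

$$x_t=x_{-t}=\gamma^{-t}(a+t),\qquad0\le t\le M.$$

Write $A=a+M$ and $S_m=\sum_{t=1}^m\gamma^{-2t}$.

For $1\le t\le M-n$, we have $\gamma^ix_{t+i}=\gamma^{-t}(a+t+i)$, so (1) gives $\ell_t=(c-1)\gamma^{-t}$. The left side of (7) is therefore at least $(c-1)aS_{M-n}$.

On the right side, $\sum_tx_t^2\le2A^2S_M$. Also $x_t-x_{t-1}=\gamma^{-t}(\gamma+\epsilon(a+t))$ for $1\le t\le M$, and each such squared difference occurs twice in a period. Hence

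$$c-1\le\frac{2\epsilon A^2+(\gamma+\epsilon A)^2}{a}\cdot\frac{S_M}{S_{M-n}}.\tag{8}$$

First take $M=2n$ and $a=\max(2n,\epsilon^{-1/2})$. By convexity, $(\gamma+\epsilon A)^2\le\gamma+\epsilon A^2$. Since $A\le2a$ and $1\le\epsilon a^2$, the first numerator in (8) is at most $13\epsilon a^2$. Also $S_{2n}/S_n=1+\gamma^{-2n}\le2\gamma^{-2n}$. Thus

$$c-1\le26\,\epsilon a\,\gamma^{-2n}\le52\,\gamma^{-2n}\max(\sqrt\epsilon,n\epsilon).$$

Together with $c\le n$, this gives $c^*-1\le52\Lambda$.

Finally, let $n\sqrt\epsilon\to0$. Take $a=(2\epsilon)^{-1/2}$ and $M=\lceil n^{1/2}\epsilon^{-1/4}\rceil$. Then $n/M$, $M/a$ and $M\epsilon$ all tend to 0. So $S_M/S_{M-n}\to1$, and the first numerator in (8) tends to 2. This gives $c^*-1\le(1+o(1))\sqrt{8\epsilon}$. $\square$

### A.1.6 Proposition 3.2

*Proof.* For safety, use the notation of Appendix A.1.4 with $\eta=1$. Let $I_t$ indicate the event $bx_{t+n}>\gamma x_{t+1}$, and put $W=d^2+2\mathbb E[I_0x_0x_1]$. Then (6) becomes

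$$\Omega\le\gamma-\tfrac\gamma2W+b\,\mathbb E[I_0x_0x_n].$$

We have $W\ge d^2$ and, by stationarity,

$$W\ge\mathbb E[I_0(x_0^2+x_1^2)]\ge\mathbb E[I_0(1+I_{-1})x_0^2].$$

Since $2I_0/(1+I_{-1})\le I_0+1-I_{-1}$, Cauchy–Schwarz and stationarity give

$$\big(\mathbb E[I_0x_0x_n]\big)^2\le\frac W2\,\mathbb E\big[I_0x_n^2+(1-I_0)x_{n+1}^2\big]\le\frac W2(1+d)^2.$$

The last step is the triangle inequality for $x_n+(1-I_0)(x_{n+1}-x_n)$. The hypothesis implies $\gamma>\sqrt2\,b$. Using $d\le\sqrt W$, we get

$$\Omega\le\gamma+\frac b{\sqrt2}\sqrt W-\frac{\gamma-\sqrt2\,b}2\,W\le\gamma+\frac{b^2}{4(\gamma-\sqrt2\,b)}<1,$$

and Lemma A.1 applies.

For divergence, we apply Lemma A.2 to two cycles. The first has period $n$. For $0\le j<n$, set $x_j=1$ if $j$ is even and $x_j=\gamma/2$ if $j$ is odd. In (4), an even index contributes at least $b-1$, and an odd index at least $\gamma^2/4\ge b/4$. There are at most twice as many even indices as odd ones, so the drift is positive when $b>8/9$.

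The second has period $2n$. For $0\le j<n$, set $x_{n+j}=\sin(\pi j/n)$ and $x_j=\frac b2x_{n+j}$. Bound the target below by the $n$-step return on the first half of the cycle, and by the one-step return on the second half. The identities

$$\sum_{j=0}^{n-1}\sin^2\frac{\pi j}n=\frac n2,\qquad\sum_{j=0}^{n-1}\sin\frac{\pi j}n\,\sin\frac{\pi(j+1)}n=\frac n2\cos\frac\pi n$$

then give

$$\kappa_\gamma(x)\ge\frac n2\left(\frac{b^2}4+\gamma\cos\frac\pi n-1\right),$$

which is positive under the second condition.

For the asymptotic statement, fix $\delta\in(0,1)$ and let $\gamma$ be close to 1. If $b^2\le(4-\delta)\epsilon$, the safety condition holds. If $b^2\ge(4+\delta)\epsilon$, then either $b>8/9$ or $n\ge\ln(9/8)/\ln(1/\gamma)$. In the latter case $1-\gamma\cos(\pi/n)=\epsilon+O(\epsilon^2)$, so the rule is unsafe in both cases. Solving $\gamma^{2n}=(4+o(1))\epsilon$ gives the stated lookahead. $\square$
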